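# From Next-Outcome Prediction to Bayes-Optimal Exploration via Randomized Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model trained on past tasks can serve as a simulator in which an agent learns to explore. How much reward must the agent lose because the simulator is imperfect? For $K$ actions and excess pretraining loss $\varepsilon$, the known reduction charges order $\sqrt{K\varepsilon}$ per user, however large the number of users $T$ is. We show that the optimal charge in stationary environments is
$$\Theta\Big(\sqrt{K/T}\cdot\min\{1,\sqrt{K\varepsilon}\}\Big)$$
whenever $T\gtrsim K+1/\varepsilon$. The comparator is the Bayes-optimal policy for the true task distribution, and the model may be arbitrary. The upper bound comes from a *randomized audit*, a wrapper that treats a policy as a black box and makes no calls to the model. As a consequence, the number of historical articles needed to come within a fixed fraction of the minimax regret of Bayes-optimal play does not grow with $T$. The method extends to every stationary problem that admits a $\sqrt T$-regret algorithm, including contextual bandits and episodic reinforcement learning. There it loses a factor $\sqrt{\log(1/\varepsilon)}$, which we prove is necessary.

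## 1 Introduction

An agent that faces many related tasks should use past tasks to decide how to explore in the next one. Zhang, Cai, Namkoong and Russo [1] do this through next-outcome prediction: they pretrain an autoregressive model and act on the outcomes it generates. Their theory bounds online regret by offline loss. We determine the best bound of this kind that any method can achieve.

**Problem setting.** We use the news recommendation problem of [1], with $K$ new articles and $T$ users. Theorem 1 of [1] says that moving a policy from the simulator to the real environment adds at most $\sqrt{K\varepsilon/2}$ to its per-user regret. The later papers [2, 3] have penalties of the same form. Yet an algorithm with no model already has regret $O(\sqrt{K/T})$ [5]. These guarantees therefore certify a benefit from pretraining only when $\varepsilon\lesssim 1/T$, where $\varepsilon$ is the excess loss *summed* over all $T$ predictions.

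**Our algorithm.** We deploy the simulator's policy under an audit. The audit draws a random tolerance and tracks how far the policy has fallen behind an optimistic estimate of the best article. It takes control whenever the shortfall exceeds the tolerance. On average this replaces the policy's regret by a concave function of it that is bounded above. The expectation of that function is stable under errors in the simulator.

**Theoretical guarantees.** We prove three sets of matching bounds.

- The penalty for excess loss falls from $\sqrt{K\varepsilon}$ to $K\sqrt{\varepsilon/T}$, and no method does better (Theorems 1 and 2). A model of fixed quality is thus useful at every horizon.
- For a class of $2^d$ models, $\Theta(Kd/\alpha^2)$ historical articles are sufficient, and in the worst case necessary, to come within $\alpha\sqrt{K/T}$ of Bayes-optimal reward (Theorem 3). The earlier penalty calls for order $Td/\alpha^2$.
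- In general stationary problems, the penalty is the regret of any $\sqrt T$-regret algorithm times $h\sqrt{\log(1/h)}$, where $h$ is the simulator's Hellinger error (Theorem 4).

## 2 Problem formulation

**Online decision-making problem.** A task consists of features $Z=(Z^{(a)})_{a\le K}$ and a table of potential outcomes $Y_t^{(a)}$, with one row for each user $t\le T$. The agent sees $Z$. In round $t$ it chooses $A_t$, observes $Y_t^{(A_t)}$, and earns $R(Y_t^{(A_t)})\in[0,1]$ for a known function $R$. Policies may be randomized and are defined on all histories. For a policy $\pi$ and a task distribution $P$, let
$$\rho_\pi=\max_a\sum_{t=1}^T R(Y_t^{(a)})-\sum_{t=1}^T R(Y_t^{(A_t)}),\qquad \Delta(\pi;P)=\frac{\mathbb E_P\,\rho_\pi}{T}.$$
Write $\Delta^*(P)=\inf_\pi\Delta(\pi;P)$. Our objective is
$$\mathrm{Gap}(\pi;P)=\Delta(\pi;P)-\Delta^*(P),$$
the reward per user that $\pi$ gives up relative to the best policy that knows $P$.

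We call $P$ *exchangeable* if its rows are exchangeable given $Z$. We call it *stationary* if its rows are i.i.d. given a latent environment $\omega$ that includes $Z$. The mixture models of [1, Example 1] are stationary. We allow any dependence between articles, and our algorithm never refers to $\omega$. The true distribution $P$ is stationary except in Appendix D, which treats finite exchangeable populations.

**Pretraining phase.** Pretraining produces a simulator $Q$, which may be any distribution over tasks. We measure its error by
$$H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\min\{2,\mathrm{KL}(P\|Q)\}.$$
In the *article model* of [1], articles are i.i.d. and each has outcome law $p^*(\cdot\mid Z^{(a)})$. The simulator keeps the features and generates each article's outcomes from a sequence model $p_\theta$. Its excess loss is $\varepsilon=\ell_T(p_\theta)-\ell_T(p^*)$, where
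$$\ell_T(p)=-\mathbb E\sum_{t=1}^T\log p\big(Y^{(a)}_t\mid Z^{(a)},Y^{(a)}_{1:t-1}\big).$$
The chain rule gives
$$H^2(P,Q)\le \mathrm{KL}(P\|Q)=K\varepsilon. \tag{1}$$

Throughout, $c$ and $C$ are positive universal constants that may change between lines. We write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$.

## 3 Exploration via Audited Simulation

The method has one parameter, a regret scale $L>0$. Define two soft caps,
$$\varphi_L(r)=\frac{r}{1+r_+/L},\qquad \psi_L(r)=\frac{r}{1+|r|/(2L)}.$$

**Phase 1: Planning in the simulator.** Any policy can be passed to Phase 2, including the posterior sampling algorithm PS-AR of [1]. To compete with Bayes-optimal play, we minimize capped regret on generated tasks. Call $\hat\pi$ a *$\zeta$-optimal plan* if
$$\mathbb E_Q\,\psi_L(\rho_{\hat\pi})\le\inf_\pi\mathbb E_Q\,\psi_L(\rho_\pi)+\zeta T. \tag{2}$$
This objective needs only generated tables.

**Phase 2: Deployment under a randomized audit.** The policy $\mathrm{Audit}_L(\pi)$ draws a tolerance $z$ uniformly from $(0,L/8]$. It keeps an optimistic index for each article, computed from its own recommendations. Suppose the largest index is $v$, and $\pi$ has so far earned $S$ from $k$ users. If $kv-S\le z/2$, the next user goes to $\pi$. Otherwise the audit recommends the article with the largest index and hides that round from $\pi$. Appendix A gives pseudocode.

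### 3.1 Interpreting the Audit as a Soft Cap on Regret

Our main lemma says that the audit applies $\varphi_L$ to the regret of any policy, at a cost that decreases with $L$.

**Lemma 1.** *For every stationary $P$, policy $\pi$ and $L>0$,*
$$\mathbb E_P\,\rho_{\mathrm{Audit}_L(\pi)}\le\mathbb E_P\,\varphi_L(\rho_\pi)+\frac{CKT}{L}.$$

Capped regret transfers between $P$ and $Q$ at a cost of order $LH^2$. Balancing the two costs gives our main theorem.

**Theorem 1.** *Let $P$ be stationary and $L>0$. Put $e_L=C\big(LH^2(P,Q)/T+K/L\big)$.*

*(a) If $Q$ is exchangeable, then every policy $\pi$ satisfies*
$$\Delta(\mathrm{Audit}_L(\pi);P)\le\Delta(\pi;Q)+e_L.$$

*(b) For arbitrary $Q$, every $\zeta$-optimal plan satisfies*
$$\mathrm{Gap}(\mathrm{Audit}_L(\hat\pi);P)\le\zeta+e_L.$$

*If $H(P,Q)\le h$ and $L=\sqrt{KT}/h$, then $e_L\le 2Ch\sqrt{K/T}$. In the article model one may take $h^2=\min\{2,K\varepsilon\}$.*

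For an exchangeable model $p_\theta$, PS-AR is Thompson sampling for $Q$. Its regret under $Q$ is at most $\sqrt{K\,\mathrm{Ent}_Q(A^*\mid Z)/(2T)}$, where $A^*$ is the best article in hindsight and $\mathrm{Ent}$ is Shannon entropy ([7]; [1, Appendix E.6]). Part (a) therefore gives the following.

**Corollary 1.** *In the article model with exchangeable $p_\theta$, $\varepsilon>0$ and $L=\sqrt{T/\varepsilon}$,*
$$\Delta\big(\mathrm{Audit}_L(\pi_{\text{PS-AR}});P\big)\le\underbrace{\sqrt{\frac{K\,\mathrm{Ent}_Q(A^*\mid Z)}{2T}}}_{\text{exploration}}+\underbrace{CK\sqrt{\frac{\varepsilon}{T}}}_{\text{model error}}.$$

Part (a) also shows that Bayes-optimal regret is Lipschitz in the task distribution, with the minimax regret as its constant. For stationary $P$ and $Q$,
$$|\Delta^*(P)-\Delta^*(Q)|\le C\sqrt{K/T}\;H(P,Q).$$

### 3.2 Optimality and the Amount of Historical Data

The rate cannot be improved by any use of the model, even with unlimited computation.

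**Theorem 2.** *Let $K\ge2$ and $T\ge C\max\{K,1/\varepsilon\}$. In the article model there is a Bernoulli mixture $p_\theta$ with the following property. For every policy $\pi$, some Bernoulli mixture $p^*$ has $\ell_T(p_\theta)-\ell_T(p^*)\le\varepsilon$ and*
$$\mathrm{Gap}(\pi;P)\ge c\sqrt{K/T}\,\min\{1,\sqrt{K\varepsilon}\}.$$

The amount of historical data required was left open in [1, Appendix I]. We settle it for finite model classes and complete logs. A *learner* maps $N$ independent historical articles $(Z,Y_{1:T})$ to a policy.

**Theorem 3.** *In the article model, suppose $p^*$ belongs to a known class of at most $2^d$ mixture models, for an integer $d\ge1$. Maximum likelihood, followed by Phases 1 and 2, achieves*
$$\mathbb E\,\mathrm{Gap}\le\zeta+C\sqrt{K/T}\,\min\{1,\sqrt{Kd/N}\}.$$
*If $K\ge2$ and $T\ge C\max\{K,N/d\}$, there is such a class on which every learner has worst-case expected gap at least $c\sqrt{K/T}\min\{1,\sqrt{Kd/N}\}$.*

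**Why the policy must be modified.** Let one article always pay $1/2$. Let another either always pay $1$ or always pay $0$, the former with probability $\delta$ under $P$ and $\delta/T^2$ under $Q$. Then $\mathrm{KL}(P\|Q)\le2\delta\log T$. Thompson sampling for $Q$ tries the second article with probability at most $\delta/T$, so it loses about $\delta/2$ per user. At a fixed divergence, this loss decays only as $1/\log T$.

**Why arbitrary tables are excluded.** Suppose that in each round $t\ge2$ a fresh fair coin decides which of two articles pays $1$ and which pays $0$. In round 1 neither pays, but one article's outcome lists all the coins. Let this be the first article with probability $(1\pm h)/2$ under $P_\pm$, and $1/2$ under $Q$. Then $\mathrm{KL}(P_\pm\|Q)\le h^2$, and every policy has gap at least $h(T-1)/(4T)$ under one of $P_\pm$. So no argument valid for all tables can prove Theorem 1.

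### 3.3 General Stationary Problems

Now let rows be arbitrary objects, i.i.d. given an environment $\omega$ in a known class $\Omega$. In each round the agent picks a decision. It then observes a function of the decision and the row, which includes a reward in $[0,1]$. In a contextual bandit, a decision is a map from contexts to actions. In episodic reinforcement learning, it is a policy for one episode.

Let $V(\omega)$ be the supremum of the decisions' mean rewards. The *pseudo-regret* of a sequence of decisions is the sum of the differences between $V(\omega)$ and their mean rewards. A *$B$-baseline*, for $B\ge1$, is an algorithm whose expected pseudo-regret after $n$ rounds is at most $B\sqrt n$ for all $n\le T$ and $\omega\in\Omega$. As before, Gap is the expected reward per round lost relative to the best policy for $P$.

**Theorem 4.** *(a) Suppose $\Omega$ has a $B$-baseline and $T\ge3$. Let $P$ be stationary over $\Omega$, and let $Q$ be arbitrary with $H(P,Q)\le h$. The version of Phases 1 and 2 in Appendix C achieves*
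$$\mathrm{Gap}\le\zeta+\frac{CB}{\sqrt T}\,h\sqrt{\log(e+1/h)}.$$

*(b) For $h\le c$ and $T\ge Ch^{-2}\log(1/h)$, there are a class with a $4$-baseline and a stationary $Q$ with the following property. Every policy has gap at least $c\,h\sqrt{\log(1/h)/T}$ under some stationary $P$ over that class with $\mathrm{KL}(P\|Q)\le h^2$.*

For contextual bandits whose optimal map lies in a finite class $\Pi$, EXP4 [8] with doubling gives $B=O(\sqrt{K\log|\Pi|})$. For tabular episodic problems, [9] gives $B$ polynomial in the problem size and $\log T$.

## A The Audit Algorithm

The constant $\gamma\ge2$ is universal and is fixed in Appendix B.3.

---

**Algorithm 1: $\mathrm{Audit}_L(\pi)$**

1. Draw $z$ uniformly from $(0,L/8]$ and set $x=z/(2\gamma T)$.
2. Set $k=S=0$, and $n_a=0$ for every $a$.
3. Let $m_a(n)$ be the average of the first $n$ rewards from audit pulls of $a$. Define
$$I_a(0)=1,\qquad I_a(n)=\min\{1,\;m_a(n)+b(n)\},\qquad b(n)=x\,(nx^2)^{-2/3}.$$
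4. In each round compute $v=\max_a I_a(n_a)$.
   - If $kv-S\le z/2$, take $\pi$'s next action and show it the outcome. Add the reward to $S$ and increment $k$.
   - Otherwise make an *audit pull* of an article $a$ attaining $v$, and increment $n_a$.

---

## B Theoretical Results

### B.1 Changing the task distribution

**Lemma 2.** *For any $P,Q$ and any bounded random variable $\rho$,*
$$\mathbb E_P\,\varphi_L(\rho)\le\mathbb E_Q\,\psi_L(\rho)+2LH^2(P,Q), \tag{3}$$
$$\mathbb E_Q\,\psi_L(\rho)\le\mathbb E_P\,\rho+\mathbb E_P\,\rho_-^2/L+2LH^2(P,Q). \tag{4}$$

*Proof.* For $p,q\ge0$ and $u>-1$,
$$p\,\frac{u}{1+u}\le qu+(\sqrt p-\sqrt q)^2, \tag{5}$$
because this rearranges to $2\sqrt{pq}\le p/(1+u)+q(1+u)$. Let $p,q$ be densities of $P,Q$, and put $r=\rho/(2L)$.

For (3), take $u=r/(1+|r|)$, so that $u/(1+u)=r/(1+2r_+)$. Integrate and multiply by $2L$.

For (4), exchange $p$ and $q$ and take $u=r/(1+2r_-)$. Then $u/(1+u)=r/(1+|r|)$ and $u\le r+2r_-^2$. Integrate and multiply by $2L$ again. $\square$

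Adjoining an independent random seed leaves $H$ unchanged, so Lemma 2 applies to $\rho_\pi$.

**Lemma 3.** *Under any exchangeable task distribution, every policy has $\mathbb E(\rho_\pi)_-^2\le3KT$.*

*Proof.* Condition on $Z$ and the multiset of rows, which then arrive in uniformly random order. For each article, compare its average reward over rows $t,\dots,T$ with its overall average. Let $\eta_t$ be the largest absolute difference. The variance formula for sampling without replacement gives $\mathbb E\eta_t^2\le K/(4(T-t+1))$.

Given the earlier rows and the policy's seed, the mean reward in round $t$ is at most the best overall average plus $\eta_t$. Hence $-\rho_\pi$ is at most $\sum_t\eta_t$ plus a centered martingale of variance at most $T/4$. Minkowski's inequality gives $\|(\rho_\pi)_-\|_2\le\sqrt{KT}+\sqrt T/2$. $\square$

### B.2 Averaging over the tolerance

For $G\in\mathbb R$, $w\ge0$ and $z$ uniform on $(0,L/8]$, define
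$$F_L(G,w)=\mathbb E_z\Big[\min\{G,z+w\}+\frac z{64}\mathbf 1\{z<4(G+w)\}\Big].$$
The first term will bound the regret that $\pi$ is allowed to incur. The second will bound the cost of overruling it.

**Lemma 4.** *For every real $\rho$,*
$$F_L(G,w)\le\varphi_L(\rho)+(G-\rho)+\frac{10\,(w+|\rho-G|)^2}{L}.$$

*Proof.* Put $\ell=L/8$ and $r=(G-w)_+$. Let $D_L(y)=y-\varphi_L(y)=y_+^2/(L+y_+)$, which is nondecreasing.

We have $\min\{G,z+w\}=G-(r-z)_+$. Since $G+w\le r+2w$, the second term of $F_L$ has expectation at most
$$\frac{\min\{4r+8w,\ell\}^2}{128\,\ell}\le\frac{\min\{r,\ell\}^2}{4\ell}+\frac{w^2}{\ell}.$$
The difference $\mathbb E(r-z)_+-\min\{r,\ell\}^2/(4\ell)$ equals $r^2/(4\ell)$ if $r\le\ell$, and $r-3\ell/4$ otherwise. In both cases it is at least $D_{4\ell}(r)$; in the second case use $\varphi_{4\ell}(r)\ge4\ell/5$. Therefore
$$F_L(G,w)\le G-D_{L/2}(r)+8w^2/L.$$

Let $\xi=w+|\rho-G|$, so that $\rho\le r+\xi$. By Cauchy–Schwarz,
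$$D_L(\rho)\le\frac{(r+\xi)^2}{(L/2+r)+(L/2+\xi)}\le D_{L/2}(r)+\frac{2\xi^2}{L}.$$
Combine the last two displays. $\square$

### B.3 Proof of Lemma 1

Fix $\omega$. Let $\mu_a$ be the mean rewards, $V=\mu_{a^*}$ their maximum, and $g_a=V-\mu_a$.

Every round gives a fresh draw from the chosen article. We may therefore construct the process from independent pieces: the tolerance $z$, one complete $T$-round run of $\pi$, and an infinite audit stream for each article. The real process uses an initial segment of $\pi$'s run.

Let $S_k$ and $G_k$ be the reward and pseudo-regret of the first $k$ rounds of that run. Put
$$G=G_T,\qquad W=\max_{k\le T}|kV-S_k-G_k|,\qquad w=W+1.$$
Doob's inequality gives $\mathbb EW^2\le T$. Let $G'$ be the pseudo-regret of the audited policy. We first prove
$$\mathbb E[G'\mid\omega]\le\mathbb E[F_L(G,w)\mid\omega]+CKT/L. \tag{6}$$

**Step 1: the largest index is nearly optimistic.** Fix $z$ and let $U=\sup_{n\ge0}(V-I_{a^*}(n))_+$. Then $v\ge V-U$ in every round.

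For $m$ a power of two, let $E_m=\max_{1\le n\le2m}n\,(V-m_{a^*}(n))_+$. Hoeffding's maximal inequality gives $\mathbb P(E_m\ge my)\le e^{-my^2}$. Since $V\le1$ and $b$ is decreasing,
$$U\le\sum_m\big(E_m/m-b(2m)\big)_+.$$
Integrating the tails and writing $u_m=mx^2$ gives
$$\mathbb EU\le\sum_m m^{-1/2}e^{-m\,b(2m)^2}\le x\sum_m u_m^{-1/2}\exp\big(-u_m^{-1/3}/3\big)\le c_1x.$$
Here $c_1$ is universal, because the $u_m$ form a geometric sequence and the summand decays at least geometrically in both directions. Set $\gamma=64(c_1+1)$. Then
$$T\,\mathbb EU\le z/2,\qquad 2T(\mathbb EU+x)\le z/64,\qquad xT\le z/4. \tag{7}$$

**Step 2: rounds given to $\pi$.** Suppose $\pi$ receives $\kappa\ge1$ rounds. Before the last of them, $(\kappa-1)v-S_{\kappa-1}\le z/2$. Hence
$$G_\kappa\le\min\{G,\;z/2+TU+w\},$$
which also holds when $\kappa=0$. The variable $U$ is independent of $\pi$'s run. By Jensen's inequality and (7), the mean of $G_\kappa$ given that run and $z$ is at most $\min\{G,z+w\}$.

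**Step 3: audit pulls.** Call an audit pull of $a$ *ordinary* if $I_a(n_a)\ge\mu_a+g_a/2+x$. There are two sufficient conditions.

- Suppose $G+W\le z/4$. An audit pull requires $k(v-V)>z/2-(kV-S_k)\ge z/4\ge xT$. So $v>V+x$, and the pull is ordinary.
- Suppose $g_a\ge2(U+x)$. Then $I_a(n_a)=v\ge V-U\ge\mu_a+g_a/2+x$, and the pull is ordinary.

All other audit pulls thus have total pseudo-regret at most $2T(U+x)\mathbf 1\{G+W>z/4\}$. By independence and (7), its mean given $\pi$'s run and $z$ is at most $(z/64)\mathbf 1\{z<4(G+w)\}$. Together with Step 2, this accounts for $F_L(G,w)$ in (6).

**Step 4: ordinary pulls.** Let $y=g_a/2+x$. If $n\ge1$ and $I_a(n)\ge\mu_a+y$, then either $b(n)>y/2$ or $m_a(n)-\mu_a\ge y/2$. By Hoeffding's inequality, the expected number of ordinary pulls of $a$ is at most
$$1+x^{-1/2}(2/y)^{3/2}+2/y^2.$$
If $x\ge1$ there are no audit pulls, since $kv-S\le T\le z/2$. For $g_a>0$, the identity $\int_0^\infty x^{-1/2}(s+x)^{-3/2}dx=2/s$ gives
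$$\int_0^1 g_a\Big(1+\frac{2^{3/2}}{x^{1/2}(g_a/2+x)^{3/2}}+\frac{2}{(g_a/2+x)^2}\Big)dx\le1+8\sqrt2+4<17.$$
The density of $x$ is $16\gamma T/L$. Summing over articles, ordinary pulls cost at most $CKT/L$ in expectation. This proves (6).

**Step 5: realized regret.** Run $\pi$ on a table, so that $G$, $w$ and $\rho_\pi$ are defined together. Then
$$\rho_\pi-G=\Big(\max_a\sum_tR(Y_t^{(a)})-TV\Big)+(TV-S_T-G).$$
The two terms have second moments at most $KT/4$ and $T/4$. Hence $\mathbb E(w+|\rho_\pi-G|)^2\le CKT$.

The second term has mean zero, and the first does not depend on the policy. So $\mathbb E\rho_{\mathrm{Audit}_L(\pi)}-\mathbb EG'=\mathbb E\rho_\pi-\mathbb EG$. Apply Lemma 4 with $\rho=\rho_\pi$ in (6), and average over $\omega$. $\square$

### B.4 Proof of Theorem 1

Lemma 1 and (3) give, for every $\pi$,
$$\mathbb E_P\,\rho_{\mathrm{Audit}_L(\pi)}\le\mathbb E_Q\,\psi_L(\rho_\pi)+2LH^2+CKT/L. \tag{8}$$

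For (a), use $\psi_L(r)\le r+r_-^2/(2L)$ and apply Lemma 3 to $Q$.

For (b), let $\pi'$ be any policy. By (2), then (4), then Lemma 3 applied to $P$,
$$\mathbb E_Q\,\psi_L(\rho_{\hat\pi})\le\zeta T+\mathbb E_P\,\rho_{\pi'}+3KT/L+2LH^2.$$
Insert this in (8) and take the infimum over $\pi'$. The final statement follows from (1). $\square$

### B.5 Proofs of Theorems 2 and 3

**A hard family.** An article is *safe* with probability $1/2$, and otherwise has a uniformly random type $j\in\{1,\dots,d\}$. Its feature records which. Outcomes are Bernoulli, and safe articles have mean $1/2$.

Fix $u\in(0,1)$ and a small universal constant $s$, and put $\beta=(suT)^{-1/2}$. Under $p_\sigma$, for $\sigma\in\{0,1\}^d$, an article of type $j$ is a *hit* with probability $u\sigma_j$. Hits have mean $1/2+\beta$, and other typed articles have mean $1/2-\beta$.

**Lemma 5.** *Suppose $K\ge2$, $N\ge0$, $suT\ge16$, $Ku\le1/4$ and $Nu\le d/2$. Every learner has expected gap at least $cK\sqrt{u/T}$ under some $p_\sigma$.*

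*Proof.* Draw the $\sigma_j$ independently, each equal to one with probability $s$. The quantity $T\cdot\mathrm{Gap}$ is a difference of expected pseudo-regrets. It is nonnegative even conditional on $Z$, since the optimal policy can be chosen separately for each $Z$. We may therefore restrict to the event $\mathcal S$ that some new article is safe.

*The policy that knows $\sigma$.* Let $K_1$ be the number of new articles whose type has $\sigma_j=1$. Keep these and one safe article; the others are never optimal. If $K_1=0$, the pseudo-regret is zero.

Otherwise audit the policy that always plays the safe article, with $L=\sqrt{T/u}$. If there is no hit, then $G=0$ and $F_L(0,w)\le w^2/L$. A hit has probability at most $K_1u$, and always $F_L\le L+w$. By (6), the expected pseudo-regret is at most
$$C(K_1+1)T/L+K_1u\,(L+\sqrt T+1)\le CK_1\sqrt{uT}.$$
Its average is at most $CsK\sqrt{uT}$, with $C$ independent of $s$.

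*The learner.* Reveal the types and hit indicators of the historical articles. Given these, their outcomes are independent of $\sigma$ and of the new task. Condition on this information and on $Z\in\mathcal S$.

If $N_j$ historical articles have type $j$, Bayes' rule gives $\sigma_j=1$ conditional probability at least $s(1-u)^{N_j}$. The environment $\omega_0$ with no hits has conditional probability at least $1/2$. For a new article $a$ of type $j$, the environment $\omega_a$ in which only $a$ is a hit has conditional probability at least
$$q_a=su(1-u)^{N_j+K}.$$

Let $t_a$ be the expected number of pulls of $a$ in $\omega_0$. These pulls contribute $\beta t_a$ to the pseudo-regret there. Since $\beta\le1/4$, the KL divergence between the histories in $\omega_0$ and $\omega_a$ is at most $22\beta^2t_a$.

Suppose $t_a\le1/(200\beta^2)$, which is at most $T/200$. By Pinsker's inequality, $a$ is pulled at most $T/2$ times on average in $\omega_a$. The pseudo-regret there is then at least $\beta T/2$. Whether or not this case holds, article $a$ contributes at least
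$$\min\Big\{\frac1{400\beta},\frac{q_a\beta T}2\Big\}\ge\frac{q_a\beta T}{400},$$
where we used $q_a\le su$. These contributions add over articles.

With probability at least $1/4$, article $a$ has a type and $\mathcal S$ holds. Independently of $Z$,
$$\mathbb E(1-u)^{N_j+K}\ge1-u\big(N/(2d)+K\big)\ge1/2.$$
The learner's expected pseudo-regret on $\mathcal S$ is thus at least $K\sqrt{suT}/3200$. Choose $s$ so that $\sqrt s/3200\ge2Cs$, and subtract. $\square$

*Proof of Theorem 2.* Take $d=1$, $N=0$, $u=\min\{\varepsilon/2,1/(4K)\}$ and $p_\theta=p_1$. If $p^*=p_1$, the excess loss is zero. If $p^*=p_0$, then $p_1\ge(1-u)p_0$, so it is at most $-\log(1-u)\le\varepsilon$. Apply Lemma 5. $\square$

*Proof of Theorem 3.* The lower bound is Lemma 5 with $u=\min\{d/(2N),1/(4K)\}$.

For the upper bound, measure distances between the laws of one article. By Markov's inequality for the square root of the likelihood ratio, a model $p$ has likelihood at least that of $p^*$ with probability at most $(1-H^2(p,p^*)/2)^N$. The maximum likelihood model $\hat p$ therefore satisfies
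$$\mathbb P\big(H^2(\hat p,p^*)>y\big)\le2^de^{-Ny/2},\qquad\text{so}\qquad \mathbb EH^2(\hat p,p^*)\le4d/N.$$
Squared Hellinger distance is subadditive over independent articles. Hence $\mathbb EH^2(P,Q)\le h^2:=\min\{2,4Kd/N\}$. Take expectations in Theorem 1(b) with $L=\sqrt{KT}/h$. The feature distribution need not be known, since (2) can be solved separately for each $Z$. $\square$

## C Extension to Contextual and Episodic Problems

### C.1 Proof of Theorem 4(a)

**Phase 1.** We need a benchmark that can be computed on any generated table. Run the baseline independently on three disjoint blocks of $n=\lfloor T/3\rfloor$ rows, and let $\hat V$ be the largest of the three average rewards. Define $\rho_\pi=T\hat V-S_T$ and plan by (2). The choice of benchmark does not affect Gap.

Given $\omega$, Markov's inequality shows that the smallest of the three pseudo-regrets exceeds $\lambda B\sqrt n$ with probability at most $\lambda^{-3}$. Its second moment is thus at most $3B^2n$. Each run's reward noise has variance at most $n/4$. It follows that $\mathbb E(\hat V-V)^2\le CB^2/T$. With $G,W,w$ as in Appendix B.3, and since $G\ge0$,
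$$\mathbb E_P(\rho_\pi)_-^2\le\mathbb E_P(\rho_\pi-G)^2\le CB^2T. \tag{9}$$

**Phase 2.** The audit now consults the baseline in place of the indices.

---

**Algorithm 2: Audit with a $B$-baseline**

1. Draw $z$ uniformly from $(0,L/8]$. Set $x=z/(20T)$ and $n_0=\lceil B^2/x^2\rceil$.
2. If $x\ge1$, follow $\pi$ throughout.
3. Otherwise, suppose the baseline has had $n$ rounds with average reward $m(n)$, and $\pi$ has earned $S$ in $k$ rounds. Give the next round to the baseline if $n<n_0$ or $k\,m(n)-S>z/2$, and to $\pi$ otherwise. Each sees only its own rounds.

---

We show that this policy's regret $\rho'$ satisfies
$$\mathbb E_P\,\rho'\le\mathbb E_P\,\varphi_L(\rho_\pi)+\frac{CB^2T}{L}\log\Big(e+\frac{L}{B\sqrt T}\Big). \tag{10}$$
Given (9) and (10), the argument of Appendix B.4 proves the theorem with $L=B\sqrt{T\log(e+1/h)}/h$.

Fix $\omega$ and $z$. If $x\ge1$, the pseudo-regret is $G=\min\{G,z+w\}$, so assume $x<1$. Construct the process from independent complete runs of $\pi$ and the baseline. Let $\Gamma_n$ be the baseline's pseudo-regret and $M_n$ its reward martingale, so that $n\,m(n)=nV-\Gamma_n+M_n$.

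*Rounds given to $\pi$.* Let $U=\max_{n_0\le n\le T}(V-m(n))_+$, or zero if the range is empty. Split the range into blocks $[2^in_0,2^{i+1}n_0)$. The baseline's guarantee and Doob's inequality give
$$\mathbb EU\le\sum_{i\ge0}(B+1)\sqrt{\frac{2}{2^in_0}}\le10x=\frac{z}{2T}.$$
As in Step 2 of Appendix B.3, these rounds have conditional expected pseudo-regret at most $\min\{G,z+w\}$.

*Rounds given to the baseline.* Let $\nu$ be their number. Suppose $G+W\le z/4$. A baseline round at count $n\ge n_0$ then requires $m(n)>V+x$, that is, $\Gamma_n<M_n-nx$. Applying this to the last such round gives
$$\Gamma_\nu\le\Gamma_{\min(n_0,T)}+1+\max_{0\le n\le T}(M_n-nx).$$
By Hoeffding's lemma, $\exp(8x(M_n-nx))$ is a supermartingale. Ville's inequality then bounds the mean of the maximum by $1/(8x)$. Since also $\Gamma_\nu\le\Gamma_T$, the conditional mean of $\Gamma_\nu$ is at most $\min\{B\sqrt T,3B^2/x\}$.

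If instead $G+W>z/4$, that mean is at most
$$B\sqrt T\le z/64+B\sqrt T\,\mathbf 1\{z<64B\sqrt T\}.$$

Averaging over $z$, the total expected pseudo-regret is at most
$$\mathbb EF_L(G,w)+\frac8L\int_0^{L/8}\min\Big\{B\sqrt T,\frac{60B^2T}{z}\Big\}dz+\frac{512B^2T}{L}.$$
The last two terms are bounded by the error term in (10). Lemma 4 and (9) now give (10), as in Step 5 of Appendix B.3. $\square$

### C.2 Proof of Theorem 4(b)

Let $\eta=h/\sqrt{\log_2(1/h)}$ and $\lambda_j=2^{-j}\sqrt T$. Call an integer $j$ a *level* if $\eta^{-1/2}\le\lambda_j\le\eta^{-1}$. The hypotheses ensure that all levels are at least $1$, and that their number $J$ satisfies $c\log(1/h)\le J\le\log_2(1/h)$.

**The class.** There is a safe arm paying $1/2$, and there are $2^j$ further arms at each level $j$. At most one of these is a hit. A hit at level $j$ always pays $1/2+2^{-j}$, and the other non-safe arms always pay $0$. The number of non-safe arms is $K_0\le2\sqrt{\eta T}$.

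The baseline tries the level-$j$ arms in rounds $4^j+1,\dots,4^j+2^j$ and otherwise plays safe. Once it finds the hit, it keeps it. In $n$ rounds the trials cost at most $2\sqrt n$. Waiting for a level-$j$ hit costs at most $2^{-j}\min\{n,2\cdot4^j\}\le\sqrt{2n}$. So this is a $4$-baseline.

**The distributions.** For $\sigma\in\{-1,1\}^J$, let each level-$j$ arm be the hit under $P_\sigma$ with probability
$$\frac{2^j}{2T}\,(1+\sigma_j\eta\lambda_j).$$
Let $Q$ be the average of the $P_\sigma$. Under $Q$, level $j$ contains the hit with probability $1/(2\lambda_j^2)$, so a hit exists with probability $\delta\le\eta$.

In the $\chi^2$-divergence of $P_\sigma$ from $Q$, the environments with a hit contribute $J\eta^2/2$. By Cauchy–Schwarz, the remaining environment contributes at most $\delta/(1-\delta)$ times as much. Hence $\mathrm{KL}(P_\sigma\|Q)\le J\eta^2\le h^2$.

**Rewards.** Measure total reward relative to $T/2$. Consider a deterministic policy and the set of non-safe arms it tries when there is no hit. It never finds a hit outside this set. Under $Q$, each arm in the set gains at most $\frac{2^j}{2T}\cdot2^{-j}T=\frac12$ in expectation and costs at least $\frac{1-\delta}2$. So every policy earns at most $K_0\delta/2\le\eta^{3/2}\sqrt T$ under $Q$, which is its average over $\sigma$.

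A policy that knows $\sigma$ can try each arm with $\sigma_j=1$ once, and then play the hit if it was found and the safe arm otherwise. It earns at least
$$\sum_{j:\sigma_j=1}2^j\,\frac{(1+\eta\lambda_j)(1-K_0/T)-1}{2}\ge\sum_{j:\sigma_j=1}\frac{\eta\sqrt T}2-\frac{K_0^2}{T}.$$
The average over $\sigma$ is at least $J\eta\sqrt T/4-4\eta$. For small $h$, every policy therefore has average gap at least $cJ\eta/\sqrt T\ge c'h\sqrt{\log(1/h)/T}$. $\square$

## D Finite versus Infinite Populations

The formulation in [1] only asks $p^*$ to be exchangeable over $T$ users, which permits sampling without replacement. This generality costs us one logarithm.

**Proposition 1.** *In the article model with exchangeable $p^*$, let $h\ge\max\{H(P,Q),1/T\}$. Both parts of Theorem 1 hold for Algorithm 2 with an upper confidence bound baseline, with $L=\sqrt{KT}\log(2KT)/h$ and $e_L$ replaced by $Ch\sqrt{K/T}\log(2KT)$.*

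*Proof.* Condition on $Z$ and on each article's multiset of outcomes. The columns are then independently and uniformly ordered. So the law of the process does not depend on which unread entry of the chosen column is read. Let $\pi$ read columns from the top and the baseline read them from the bottom. They never meet, because only $T$ entries are read in total. Define $\rho=\rho_\pi$ by a complete run of $\pi$ from the top.

Let $\mu_a$ be the column averages, $V=\max_a\mu_a$ and $\Lambda=3\log(2KT)$. Consider the event that every block of $n$ consecutive rewards in every column $a$ sums to within $\sqrt{\Lambda n}$ of $n\mu_a$. By Hoeffding's inequality without replacement [10], it fails with probability at most $T^{-4}$. We work on this event.

The baseline pulls each article once and then maximizes its empirical mean plus $\sqrt{\Lambda/n_a}$. A pull of $a$ after $n_a\ge1$ earlier pulls has $V-\mu_a\le2\sqrt{\Lambda/n_a}$. Summing and using Cauchy–Schwarz gives $|m(n)-V|\le B/\sqrt n$, where $B=6\sqrt{K\Lambda}$. Run Algorithm 2 with this $B$.

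Any $j$ consecutive rounds of $\pi$ earn at most $jV+B\sqrt j$. Hence $kV-S_k\le\rho+B\sqrt{T-k}$. Also $|m(n)-V|\le x$ for $n\ge n_0$, so $kV-S_k$ is at most $z+1$ after $\pi$'s last round. If the baseline receives $\nu$ rounds, the audited regret satisfies
$$\rho'\le\min\{\rho,z+1\}+2B\sqrt\nu.$$

Put $w=B\sqrt T$. If $x\ge1$, then $\nu=0$. If $\rho+w\le z/4$, the test never fails once $n\ge n_0$, so $\nu\le\min\{n_0,T\}$. Average over $z$ as in Appendix C.1, and apply Lemma 4 with $G=\rho$. This gives (10), up to an additive $2T^{-3}$ from the failure event. Lemma 3 applies to $P$, so Appendix B.4 completes the proof. $\square$

## E Related Work

**Decision-making with sequence models.** The reduction from regret to next-outcome loss is due to [1] and is developed in [2, 3]. These papers analyze unmodified policies, and their cumulative penalty is of order $Th$ when the task-level excess loss is $h^2$. The result of [3] allows nonstationary tables, where Section 3.2 shows that this order is unavoidable against the Bayes-optimal policy. Mohri et al. [11] modify a next-token predictor so that it has low adversarial regret. They assume full feedback, so regret can be monitored without exploration.

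**Misspecified priors and meta-learning.** Simchowitz et al. [4] show that the sensitivity of Thompson sampling to its prior is of order $T^2$ times total variation in the worst case. Liu and Li [12] study its dependence on the prior mass of the true environment. Rimon et al. [13] compare with Bayes-optimal play through density estimation, with a penalty that scales with the total reward. Penalties on the $\sqrt T$ scale are known for Gaussian beliefs [14, 15, 16], relative to Thompson sampling or to regret upper bounds. To our knowledge, none was known for general simulators or general policies.

**Safeguarding a policy.** The closest algorithmic precedent is Lattimore [6]. He shows that regret $b$ against one favored arm forces regret of order $KT/b$ against another, and attains this with a biased version of MOSS [5]. Our index analysis, and the change of measure in Lemma 5, follow that line of argument. Conservative bandits [17] track a reward budget against a default action, and corralling [18] combines learning algorithms under stability conditions. Random thresholds are classical in competitive analysis [19]. What is new in Lemma 1 is the concave transformation of an arbitrary policy's regret. A hard cap would not remove the second-order term that (5) needs.

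**Hellinger change of measure.** Inequality (5) is the variational form of Hellinger distance; see [20]. Foster, Block and Misra [21] use variance-sensitive Hellinger bounds in imitation learning. Applied to an unmodified bandit policy, such bounds retain a term $Th^2$. The maximum likelihood estimate in Appendix B.5 is standard.

## F Discussion

In a stationary problem, the cost of an imperfect simulator scales with the regret of learning from scratch, which is far smaller than the total reward. Real feedback exposes a badly wrong plan at little cost, and the audit collects enough of it to attain the optimal rate.

**Limitations.** The audit is efficient, but we do not show that the planning problem (2) is. Tuning $L$ needs an upper bound on the model's error, although Theorem 1 holds for every $L$. In the worst case, improving on the model-free rate requires $K\varepsilon$ to be small, as Theorem 2 shows. Our constants are large, and we report no experiments. Theorem 3 assumes complete historical sequences and does not cover adaptively collected logs. We do not know whether the logarithm in Proposition 1 is needed.
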